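\documentclass{svproc}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\ovec}[1]{\mathbf{#1}}
\newcommand{\omat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}_\pi}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Fast Consensus in Opinion Models with Bounded Generalized Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In a generalized-bias opinion model, agents reweight their neighbors by
factors that depend on the current opinions. The known consensus
theorem does not say how long disagreement lasts or who determines the
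outcome. This paper answers both questions in the worst case, for
factors in a fixed interval $[a,b]\subset(0,1]$ and directed influence
graphs with second singular value at most a fixed $\lambda<1$. Suppose
that every agent has social power at least $1/n$. There is a critical
value $\kappa_c(\lambda)$ of the ratio $b/a$, given by a variational
formula over a single real random variable. Below it, consensus takes
logarithmic time and the sway of one agent is polynomially small; the
optimal leading constant and exponent are determined. Above it,
in-group favoritism can keep suitable networks polarized for
polynomial time, again with an optimal exponent, and can give one agent
a constant share of the consensus. For undirected graphs with
$\lambda\ge0.29$, the threshold is
$(1+\sqrt{1-\lambda^2})/(1-\sqrt{1-\lambda^2})$. On random $d$-regular
graphs with fixed $d\ge3$, and on non-bipartite Ramanujan graphs with
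$3\le d\le47$, it is $d-1$, and no $d$-regular family does better. When
$b<1$, the thresholds also hold for agents who update asynchronously at
bounded intervals.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Cognitive biases are often blamed for the polarization of social
networks. Users give more credit to some contacts than to others, and
the credit changes as opinions change. Models of social learning make
it possible to ask how much of this behavior a well-connected society
can absorb.

In the DeGroot model~\cite{degroot}, agents repeatedly average the
opinions of their neighbors in a weighted \emph{influence graph}. The
model is well understood quantitatively. If the graph has a constant
spectral gap and the agents have comparable \emph{social power}
(eigenvector centrality), consensus takes time logarithmic in the size
of the society. Moreover, an agent of small power has little effect on
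the outcome~\cite{golub}.

Alvim et al.~\cite{alvim} added biases that depend on disagreement.
Paz, Rocha, Tob\'on, and Valencia~\cite{paz} introduced
\emph{generalized-bias models}, where each influence is multiplied by a
factor that may depend on the whole state of opinion. Intergroup bias is
their leading example. Their main theorem states that such biases do not
prevent consensus on a strongly connected graph.

A statement about the limit, however, cannot distinguish a society that
agrees quickly from one that stays divided for longer than anyone could
observe. Nor can it tell whether the agreement reflects the whole
society or a single member. The usual spectral argument does not apply,
because biases change the averaging matrix and its stationary
distribution at every step. Even for constant symmetric weights on
$d$-regular graphs with spectral gap $\gamma$, the results of
Olesker-Taylor, Sauerwald, and Sylvester~\cite{otss} leave a wide range
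open. Mixing is fast when adjacent weights differ by a factor of at most
$1+\gamma/32$, and it can be slow when the factor exceeds $d$.

This paper finds the exact threshold. The bias factors are assumed to
lie in an interval $[a,b]$ with $a>0$, and may otherwise depend
arbitrarily on agents, opinions, and time. The graph may be directed,
and its second singular value is at most $\lambda<1$.
Theorem~\ref{thm.main} identifies the critical ratio $\kappa_c(\lambda)$
for the worst case over all such societies. If $b/a<\kappa_c$, then
consensus takes logarithmic time and no individual can control it. If
$b/a>\kappa_c$, both conclusions fail, even for constant factors and
agents of nearly equal power. A single exponent $s^*$, which changes
sign at the threshold, gives the largest sway of an agent on one side
and the longest duration of polarization on the other.

Furthermore, Theorem~\ref{thm.regular} identifies the best threshold
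that a network of given degree can have. On every $d$-regular graph, a
ratio above $d-1$ allows polynomially slow consensus. On random
$d$-regular graphs, and on non-bipartite Ramanujan graphs of degree at
most $47$, every smaller ratio gives logarithmic time with the best
possible leading constant. The results are illustrated with the
intergroup bias of~\cite{paz}.

\section{Preliminaries}
\label{sec.prelim}

This section fixes notation for influence graphs and their spectra.

An \emph{influence graph} is a weighted directed graph $G=(A,E,I)$ on
agents $A=\{1,\dots,N\}$, where $I_{j,i}\in[0,1]$ is the influence of
$j$ on $i$. All graphs are strongly connected and have $N\ge2$. The
normalized influences form the stochastic matrix $\omat P$ with
$P_{ij}=I_{j,i}/\sum_l I_{l,i}$. Its stationary distribution is $\pi$,
and $\pi_i$ is the \emph{social power} of $i$. The graph is
\emph{reversible} iff $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$; these are
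the matrices of undirected weighted graphs.

For a vector $f$, write $\pi(f)=\sum_i\pi_if_i$,
$\norm f_p=\pi(|f|^p)^{1/p}$, and $\Var(f)=\pi(f^2)-\pi(f)^2$. Products
and powers of vectors are entrywise. Let $\omat\Pi$ be the matrix with
all rows equal to $\pi$, and set
\[
  \lambda(G)=\norm{\omat P-\omat\Pi}_{2\to2}.
\]
This is the second singular value of $\omat P$ on $L^2(\pi)$. For
reversible graphs, it is the largest absolute value of a nontrivial
eigenvalue. Note that
$\norm{\omat P^m-\omat\Pi}_{2\to2}\le\lambda(G)^m$.

The symbol $\Cc$ denotes one of two classes: the \emph{general class}
of all influence graphs, or the \emph{reversible class}. For
$\lambda\in(0,1)$, the set $\Cc(n,\lambda)$ consists of the graphs in
$\Cc$ with $\lambda(G)\le\lambda$ and $\min_i\pi_i\ge1/n$.

Regular graphs are simple and undirected, with unit weights; for them
one can take $n=N$. A $d$-regular graph is a non-bipartite
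\emph{Ramanujan graph} iff $\lambda(G)\le2\sqrt{d-1}/d$. Logarithms are
natural unless a base is shown, and $z^\pm=\max(\pm z,0)$.

\section{Opinion Models with Bounded Bias}
\label{sec.model}

This section defines the dynamics, the quantities that measure
disagreement, and the constants in the main theorem.

\subsection{Runs with Bounded Bias Factors}

The generalized-bias update of~\cite{paz} acts on opinion states
$\ovec x\in[0,1]^N$ by
\[
  \mu_G(\ovec x)_i=\ovec x_i+\sum_jP_{ij}\,\alpha_{i,j}(\ovec x)
  (\ovec x_j-\ovec x_i).
\]
Fix $0<a<b\le1$ and an integer $k\ge1$, with $b<1$ if $k>1$. The number
$\kappa=b/a$ is the \emph{bias ratio}.

\begin{definition}
\label{def.run}
A \emph{run} on $G$ is a sequence of opinion states
$\ovec x^0,\ovec x^1,\dots$ obtained as follows. At each step some agents
are \emph{active}, and the others keep their opinions. An active agent
$i$ updates by
\[
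  \ovec x^{t+1}_i=\ovec x^t_i+\sum_jP_{ij}\,\alpha^t_{i,j}
  (\ovec x^t_j-\ovec x^t_i),\qquad \alpha^t_{i,j}\in[a,b].
\]
Every agent is active at least once in any $k$ consecutive steps.
\end{definition}

\noindent
Every generalized-bias model with factors in $[a,b]$ produces runs with
$k=1$. Larger $k$ allows asynchronous and hybrid schedules, in which an
active agent hears all its neighbors.

\begin{definition}
Let $\eps\in(0,1)$. The \emph{consensus time} of a run is the first $t$
with $\max_i\ovec x^t_i-\min_i\ovec x^t_i\le\eps$. Its
\emph{polarization time} is the first $t$ with
$\Var(\ovec x^t)\le\eps$. Their suprema over all runs on $G$ are
$T_\eps(G)$ and $\tau_\eps(G)$. The \emph{sway} $J(G)$ is the supremum
of the consensus values reached by runs in which one agent starts at $1$
and all others start at $0$.
\end{definition}

\noindent
Thus, $T_\eps$ waits for every agent, while $\tau_\eps$ measures how
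long substantial parts of society stay apart. Without bias, the sway
would be $\max_i\pi_i$. The suprema of the three quantities over
$G\in\Cc(n,\lambda)$ are written $T_\eps(n)$, $\tau_\eps(n)$, and
$J(n)$.

\subsection{The Critical Ratio}

Let $\Zc(\lambda)$ be the set of real random variables $Z$ with finitely
many values such that
\[
  \Ex e^{-Z}\le1\qquad\text{and}\qquad\Ex e^{-Z/2}\le\lambda.
\]
For the reversible class, it is also required that
\begin{equation}
\label{eq.rev}
  \Pr(Z=-z)=e^{-z}\Pr(Z=z)\quad\text{for all }z.
\end{equation}
Put $\alpha(z)=a$ for $z\ge0$ and $\alpha(z)=b$ for $z<0$. For $s>-1$,
let
\[
  \psi_s(z)=\alpha(z)\int_0^ze^{su}\,du .
\]

\begin{definition}
The \emph{critical ratio}, the \emph{dissipation rate}, and the
\emph{bias exponent} of the class $\Cc$ are, respectively,
\[
  \kappa_c=\inf_{Z\in\Zc(\lambda)}\frac{\Ex Z^+}{\Ex Z^-},\qquad
  D(s)=\inf_{Z\in\Zc(\lambda)}\Ex\psi_s(Z),\qquad
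  s^*=\sup\{s>-1:D(s)<0\}.
\]
A quotient with $\Ex Z^-=0$ is read as $+\infty$.
\end{definition}

\noindent
The critical ratio depends only on $\lambda$ and the class.
Intuitively, the sources of an agent's opinion are traced by a random
walk running backwards in time. The variable $Z$ is the drop, across one
step, of the logarithm of the walk's density. A bias tries to keep the
sources concentrated by giving weight $a$ to the steps with $Z>0$ and
weight $b$ to those with $Z<0$. It succeeds when
$a\,\Ex Z^+<b\,\Ex Z^-$.

The simplest example is the variable $Z_r$, for $r>1$, which equals
$\log r$ with probability $r/(1+r)$ and $-\log r$ otherwise. It
satisfies~\eqref{eq.rev}, $\Ex e^{-Z_r/2}=2\sqrt r/(1+r)$, and
\begin{equation}
\label{eq.Dr}
  D_r(s):=\Ex\psi_s(Z_r)=\frac{(ar^{1+s}-b)(1-r^{-s})}{s(1+r)}.
\end{equation}
Here and below, formulas at $s=0$ are read as limits.

\section{Consensus and Polarization}
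\label{sec.main}

This section presents the threshold theorem, evaluates its constants for
reversible graphs, and treats regular graphs. The class $\Cc$ and the
parameters $\lambda,a,b,k$ are fixed.

\begin{lemma}
\label{lem.D}
The function $D$ is finite, strictly increasing, and left-continuous at
$0$. Moreover, $-1<s^*<\infty$ and
$1+2e\log(1/\lambda)\le\kappa_c<\infty$. If $\kappa<\kappa_c$, then
$s^*<0$. If $\kappa>\kappa_c$, then $s^*>0$.
\end{lemma}

The link between $D$ and a particular network is a functional
inequality. Call $G$ \emph{$(s,D,K)$-dissipative}, where $K\ge0$, iff
every positive vector $w$ satisfies
\begin{equation}
\label{eq.diss}
  \Ec_s(w):=\sum_{i,j}\pi_iP_{ij}\,w_i\,
  \psi_s\Bigl(\log\frac{w_i}{w_j}\Bigr)
  \ \ge\ D\,\pi(w)-K\,\pi(\sqrt w)^2 .
\end{equation}
The last term is negligible when $w$ is concentrated on a set of small
power.

\begin{lemma}
\label{lem.diss}
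For each $s>-1$ there is $K$ such that every $G\in\Cc$ with
$\lambda(G)\le\lambda$ is $(s,D(s),K)$-dissipative.
\end{lemma}

The next lemma is the central step. It shows that this static inequality
controls all runs, however the factors and the active agents are chosen.

\begin{lemma}
\label{lem.upper}
Let $G\in\Cc(n,\lambda)$ be $(s,D,K)$-dissipative, with $D>0$ and
$n\ge3$.
\begin{enumerate}
\item If $-1<s<0$, then for all $\eps\in(0,1)$,
\[
  T_\eps(G)\le\frac{ke^{|s|D}}{D}\log n+C\log\frac2\eps,
  \qquad \tau_\eps(G)\le C\log\frac2\eps .
\]
If all agents outside a set $S$ start in an interval, the consensus
value is within $C\pi(S)^{|s|}$ of that interval, where
$\pi(S)=\sum_{i\in S}\pi_i$.
\item If $s>0$, then $\tau_\eps(G)\le Cn^s(\log n)^C$.
\end{enumerate}
The constants depend only on $s,D,K,\lambda,a,b,k$, and in (2) also on
$\eps$.
\end{lemma}

The sway bound in Part (1) depends on the power of the agent concerned.
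To measure the sway that bias creates, the supremum defining $J(n)$ is
from now on restricted to the graphs of $\Cc(n,\lambda)$ with
\emph{nearly equal powers}, that is, $1/n\le\pi_i\le2/n$ for all $i$.
No such restriction is imposed on $T_\eps(n)$ or $\tau_\eps(n)$.

\begin{lemma}
\label{lem.lower}
The following bounds hold for large $n$, with $c>0$ independent of $n$.
\begin{enumerate}
\item If $D(0)>0$, then $T_\eps(n)\ge(k/D(0)-o(1))\log n$.
\item If $0<s<s^*$, then $T_\eps(n)\ge cn^s$. Also
  $\tau_\eps(n)\ge cn^s$ if $\eps$ is small enough, depending on $s$.
\item If $-1<s\le0$ and $s<s^*$, then $J(n)\ge cn^s$.
\end{enumerate}
They are witnessed by weighted graphs with nearly equal powers and by
constant bias factors in $\{a,b\}$.
\end{lemma}

\noindent
The witnesses have two camps, each arranged in layers around a small
core. Agents favor those members of their own camp who are closer to its
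core.

\begin{theorem}[Threshold for Bounded Generalized Bias]
\label{thm.main}
Fix the general or the reversible class, $\lambda,\eps\in(0,1)$,
$0<a<b\le1$, and $k\ge1$, with $b<1$ if $k>1$. Let $n\to\infty$, and let
$J(n)$ refer to graphs with nearly equal powers.
\begin{enumerate}
\item If $b/a<\kappa_c$, then $s^*<0<D(0)$ and
\[
  T_\eps(n)=\Bigl(\frac{k}{D(0)}+o(1)\Bigr)\log n,\qquad
  \tau_\eps(n)=O(1),\qquad J(n)=n^{s^*+o(1)}.
\]
\item If $b/a>\kappa_c$, then $s^*>0$ and
\[
  n^{s^*-o(1)}\le T_\eps(n)\le n^{O(1)},\qquad
  \tau_\eps(n)\le n^{s^*+o(1)},\qquad J(n)=\Omega(1).
\]
The exponent for the polarization time is optimal: for each
$s\in(0,s^*)$ there is $\eps>0$ with $\tau_\eps(n)=\Omega(n^s)$.
\end{enumerate}
\end{theorem}

For reversible graphs, the constants have closed forms over a wide range
of parameters. Define $R>1$ by $\lambda=2\sqrt R/(1+R)$, that is,
\[
  R=\frac{1+\sqrt{1-\lambda^2}}{1-\sqrt{1-\lambda^2}} .
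\]
Let $R_0=46.06\ldots$ be the root larger than $1$ of
$\log r=4(r-1)/(r+1)$. It corresponds to $\lambda=0.288\ldots$

\begin{theorem}[Explicit Threshold]
\label{thm.explicit}
In the reversible class:
\begin{enumerate}
\item $\kappa_c=R$ if $R\le R_0$, and $\kappa_c<R$ if $R>R_0$;
\item if $\kappa\le R\le R_0$, then $D(0)=(aR-b)(\log R)/(R+1)$;
\item if $\lambda\ge1/2$ and $\kappa\le13$, then $s^*=\log_R\kappa-1$.
\end{enumerate}
\end{theorem}

\paragraph{Optimal Networks of Given Degree.}
Theorem~\ref{thm.main} concerns the worst graph with a given spectral
bound. The next result concerns the best graphs with a given degree.

\begin{theorem}[Regular Graphs]
\label{thm.regular}
Fix $d\ge3$, and let $\eps,a,b,k$ be as in Theorem~\ref{thm.main}. Let
$G_N$ be connected $d$-regular graphs on $N\to\infty$ agents.
\begin{enumerate}
\item If $\kappa>d-1$, then $T_\eps(G_N)\ge N^{\Omega(1)}$ and
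  $J(G_N)=\Omega(1)$.
\item If $\kappa<d-1$, then
\begin{equation}
\label{eq.regular}
  T_\eps(G_N)\ge\Bigl(\frac{kd}{a(d-1)-b}+o(1)\Bigr)\log_{d-1}N .
\end{equation}
\item Let $\kappa<d-1$. Suppose that $G_N$ is uniformly random, or that
  it is non-bipartite Ramanujan and $d\le47$. Then~\eqref{eq.regular}
  is an equality, $J(G_N)\le N^{-\Omega(1)}$, and
  $\tau_\eta(G_N)\le C\log(2/\eta)$ for all $\eta\in(0,1)$, with $C$
  independent of $N$. In the random case, these statements hold with
  probability tending to $1$.
\end{enumerate}
\end{theorem}

Appendix~\ref{apd.proofs} contains the proofs of the four lemmas and the
three theorems. One consequence is that, for the graphs in Part (3), the
range left open in~\cite{otss} shrinks to a point. A positive symmetric
edge weighting is \emph{$\kappa$-Lipschitz} iff the weights of adjacent
edges differ by a factor of at most $\kappa$.

\begin{corollary}
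Fix $d\ge3$ and $\kappa>1$. Let $G_N$ be uniformly random $d$-regular
graphs, or non-bipartite Ramanujan graphs of degree $d\le47$. With
probability tending to $1$ in the random case, the following holds. If
$\kappa<d-1$, the random walks of all $\kappa$-Lipschitz weightings have
spectral gap at least a positive constant. If $\kappa>d-1$, one of them
has gap $N^{-\Omega(1)}$.
\end{corollary}

\paragraph{Proof.}
Let $\kappa<d-1$. Given weights $w_{ij}$, let $m_i$ be the least weight
at $i$. The constant factors $w_{ij}/(\kappa m_i)\in[1/\kappa,1]$ give a
reversible update matrix with conductances $w_{ij}$ and vertex masses
$\kappa dm_i$. Start a synchronous run from an eigenvector, scaled and
shifted into $[0,1]^N$. Letting $\eta\to0$ in the bound on $\tau_\eta$
shows that the gap of this matrix is at least $1-e^{-1/(2C)}$. The
weighted walk has the same conductances and the smaller masses
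$\sum_jw_{ij}$. By the variational formula, its gap is at least as
large.

For $\kappa>d-1$, use the weighting $\kappa^{-\dist(e,\{u,v\})}$
of~\cite{otss}, where $\dist(u,v)>2r$ and $r=\Omega(\log N)$. At most
$2d(d-1)^m$ edges lie at distance $m$ from $\{u,v\}$, so the total
weight is bounded. The ball of radius $r$ around $u$ and its complement
both have mass at least $1$. The edges between them have total weight at
most $d((d-1)/\kappa)^r$, which bounds the gap up to a constant.\qed

\section{Intergroup Bias: A Quantitative Case Study}
\label{sec.case}

In the case study of~\cite{paz}, agents are progressive, moderate, or
conservative according to their current opinions. Progressives and
conservatives give weight $1$ to their own group and $1/2$ to the
opposite one, and the remaining weights are interpolated. Hence, the
model produces runs with $a=1/2$, $b=1$, and $k=1$.

For reversible graphs, Theorem~\ref{thm.explicit} places the transition
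for $\kappa=2$ at
\[
  \lambda=\frac{2\sqrt2}{3}=0.942\ldots
\]
Below this value, the model reaches consensus in time $O(\log n)$, and a
group of vanishing power cannot move an otherwise unanimous society. For
directed graphs, the bound in Lemma~\ref{lem.D} gives the same guarantee
whenever $\lambda\le0.83$.

\begin{example}
The table gives the worst case over reversible graphs and all factors in
$[1/2,1]$, in the sense of Theorem~\ref{thm.main}. Lower-order terms are
omitted and decimal exponents are rounded.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
$\lambda$ & consensus time & polarization time & sway\\
\hline
$0.60$ & $(20/7)\log_9n$ & bounded & $n^{-0.68}$\\
$0.80$ & $5\log_4n$ & bounded & $n^{-1/2}$\\
$0.96$ & polynomial & $n^{0.20}$ & constant\\
$0.99$ & polynomial & $n^{1.44}$ & constant\\
\hline
\end{tabular}
\end{center}
On a random $4$-regular graph, the worst consensus time is
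$(8+o(1))\log_3N$.
\end{example}

The upper bounds apply to the particular assessment function
of~\cite{paz}. The lower bounds use the in-group favoritism of
Lemma~\ref{lem.lower}, which has the same strength but depends on the
identities of the agents.

\section{Concluding Remarks}
\label{sec.concl}

This paper determined how much bounded bias a spectral gap can absorb.
The same critical ratio governs the time to consensus, the duration of
polarization, and the sway of an individual. For a fixed degree, random
regular graphs have the best possible threshold and, below it, the best
possible worst-case consensus time.

The results in~\cite{alvim,paz} concern whether consensus occurs, as
does the recent treatment of changing influence and partial synchrony
in~\cite{paz26}. Rates for averaging with changing weights can be
exponentially slow in general~\cite{olshevsky}. Spectral bounds are
available when the matrices share a stationary
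distribution~\cite{charron}, or when the evolving distributions stay
comparable to a fixed one~\cite{saloff}. Neither assumption holds here:
even below the threshold, bias can multiply an agent's power by a power
of $n$. The wisdom of crowds for monotone, translation-invariant
nonlinear updates is studied in~\cite{cerreia}; generalized-bias updates
need not have either property.

The closest results concern controlled random walks. Azar et
al.~\cite{azar} showed how a controller can raise stationary
probabilities, and~\cite{otss} proved the dichotomy for constant weights
described above. The value $d-1$ is the classical recurrence threshold
for a walk biased towards the root of a regular tree~\cite{lyons}. Doron
et al.~\cite{doron} proved that adversarial walks on lossless expanders
accumulate entropy. The use of $L^p$ norms with $p$ close to $1$ for
such walks appears in their work. The step from an $L^p$ bound to
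contraction follows the two-norm argument of Hairer and
Mattingly~\cite{hairer}.

With $a=b=k=1$, the right side of~\eqref{eq.regular} becomes the cutoff
time of the simple random walk on random regular graphs~\cite{lsly} and
on Ramanujan graphs~\cite{lperes}. The unbiased case of the inequality
behind Theorem~\ref{thm.explicit}(2) is the entropy bound
of~\cite{gouezel}, and Ozawa~\cite{ozawa} gave an entropic proof of
cutoff on Ramanujan graphs. The contribution here is the exact threshold
and the matching rates under arbitrary changing biases.

Some questions remain open. The case $\kappa=\kappa_c$ is not treated.
Above the threshold, the exponent is determined for the polarization
time, but only bounded for the consensus time. Finally,
Theorem~\ref{thm.explicit}(1) shows that for $d\ge48$ the Ramanujan
eigenvalue bound does not give the threshold $d-1$ on all weighted
graphs. Whether all $d$-regular non-bipartite Ramanujan graphs attain it
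is not decided here.

\appendix

\section{Runs and Markov Chains}
\label{apd.chains}

A run satisfies $\ovec x^{t+1}=\omat A_t\ovec x^t$ with $\omat A_t$
stochastic. In the row of an active agent $i$, the off-diagonal entries
are $\alpha^t_{i,j}P_{ij}$. The other rows are those of the identity.
Call a sequence of such matrices \emph{admissible} iff every agent is
active at least once in any $k$ consecutive terms. A finite admissible
sequence stays admissible when reversed. It can also be continued
forever by making all agents active.

Given an admissible sequence $\omat B_0,\omat B_1,\dots$ and a vector
$f_0$, define the \emph{densities} $f_t$ by
\[
  \pi_jf_{t+1}(j)=\sum_i\pi_if_t(i)\,(\omat B_t)_{ij}.
\]
This evolution is linear, preserves non-negativity and $\pi(f_t)$, and
does not increase $\norm{f_t}_1$. For the reversed sequence
$\omat B_r=\omat A_{t-1-r}$ of a run,
\begin{equation}
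\label{eq.dual}
  \pi(f_0\,\ovec x^t)=\pi(f_r\,\ovec x^{t-r}),\qquad0\le r\le t.
\end{equation}

Let $\beta=a(1-b)^{k-1}$, with $\beta=a$ if $k=1$. Every admissible
sequence satisfies, entrywise,
\begin{equation}
\label{eq.minor}
  \omat B_0\omat B_1\cdots\omat B_{mk-1}\ge\beta^m\omat P^m .
\end{equation}
It suffices to check $m=1$. All diagonal entries are at least
$1-b+bP_{ii}$. A chain started at $i$ waits there until $i$ is first
active. It then goes to $j$, possibly equal to $i$, with probability at
least $aP_{ij}$, and stays there for the remaining steps with
probability at least $\beta/a$.

If $G\in\Cc(n,\lambda)$, then
$|(\omat P^m)_{ij}-\pi_j|\le n\lambda^m\pi_j$. Hence,
$\omat P^m\ge\omat\Pi/2$ for some $m=O(\log n)$.
By~\eqref{eq.minor}, every $mk$ steps multiply the range of the opinions
by at most $1-\beta^m/2$. Thus, all runs converge to consensus, and for
fixed $\eps$,
\begin{equation}
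\label{eq.poly}
  T_\eps(n)\le n^{O(1)} .
\end{equation}

\section{Proofs}
\label{apd.proofs}

The letters $c$ and $C$ denote positive constants that may change from
line to line. They never depend on $n$, on the graph, or on the run.

\subsection{Lemma~\ref{lem.D}}

For $\ell>0$, let $D(s,\ell)=\inf_{Z\in\Zc(\ell)}\Ex\psi_s(Z)$. The set
$\Zc(\ell)$ contains $Z_r$ for large $r$. Also $\psi_s(z)\ge-be^{-z}$,
so $\Ex\psi_s(Z)^-\le b$. Hence, $D(s,\ell)$ is finite. It is
non-increasing in $\ell$, and it is convex in $\ell$ because laws can be
mixed. A supporting line at $\lambda$ gives $K_s\ge0$ with
\begin{equation}
\label{eq.support}
  D(s,\ell)\ge D(s)-K_s(\ell-\lambda)\qquad\text{for all }\ell>0 .
\end{equation}

\textbf{Claim 1:} $D$ is strictly increasing and $-1<s^*<\infty$.

\textbf{Proof:} Put $z_0=\log(1/\lambda)$. For $Z\in\Zc(\lambda)$,
Markov's inequality gives $\Pr(Z\le z_0)\le\sqrt\lambda$. If $s<s'$,
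then $\psi_{s'}-\psi_s$ is non-negative everywhere and increasing on
$[0,\infty)$. Therefore,
\[
  D(s')\ge D(s)+(1-\sqrt\lambda)\bigl(\psi_{s'}(z_0)-\psi_s(z_0)\bigr).
\]
So $D$ is strictly increasing and tends to infinity. Since $a<b$,
Equation~\eqref{eq.Dr} gives $D(s)\le D_R(s)<0$ for $s$ near $-1$.

\textbf{Claim 2:} $D(s)\to D(0)$ as $s\uparrow0$.

\textbf{Proof:} Write $s=-M^{-2}$ with $M\ge2$. Choose
$Z\in\Zc(\lambda)$ with $\Ex\psi_s(Z)\le D(s)+1/M$. Then
$\Ex\psi_s(Z)^+\le D(0)+1+b$. Note that
\[
  \psi_0(z)\le e^{1/M}\psi_s(z)\ \ (0\le z\le M),\qquad
  \psi_0(z)\le\psi_s(z)+b|s|e^{-z}\ \ (z<0).
\]
The first inequality gives $\eta:=\Pr(Z>M)=O(1/M)$. Moreover,
$\Ex[|Z|;Z<-M]\le Me^{-M}$. It follows that $Z'=Z\,1_{|Z|\le M}$
satisfies
\[
  \Ex\psi_0(Z')\le D(s)+O(1/M),\qquad \Ex e^{-Z'}\le1+\eta,\qquad
  \Ex e^{-Z'/2}\le\lambda+\eta .
\]
In the reversible class, $Z'$ satisfies~\eqref{eq.rev}, which implies
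$\Ex e^{-Z'}=1$, so $Z'\in\Zc(\lambda+\eta)$. In the general class,
$Z'+\eta\in\Zc(\lambda+\eta)$, and $\psi_0$ is $1$-Lipschitz. In both
cases, \eqref{eq.support} gives $D(0)-K_0\eta\le D(s)+O(1/M)$. This
proves the claim.

For $Z\in\Zc(\lambda)$, Jensen's inequality gives $\Ex Z\ge2z_0$, and
$z^-\le e^{-z-1}$ gives $\Ex Z^-\le1/e$. Hence,
$\kappa_c\ge1+2ez_0$. The variable $Z_R$ shows that $\kappa_c\le R$.

If $\kappa<\kappa_c$, then every $Z\in\Zc(\lambda)$ has
$\Ex\psi_0(Z)\ge a(1-\kappa/\kappa_c)\Ex Z^+\ge2az_0(1-\kappa/\kappa_c)$.
Thus, $D(0)>0$, and Claim~2 gives $s^*<0$. If $\kappa>\kappa_c$, some
$Z$ has $\Ex\psi_0(Z)<0$. The same $Z$ has $\Ex\psi_s(Z)<0$ for small
$s>0$, so $s^*>0$.\qed

\subsection{Lemma~\ref{lem.diss}}

Given $w>0$, draw a pair $(i,j)$ with probability
$\pi_iP_{ij}w_i/\pi(w)$, and let $Z=\log(w_i/w_j)$. Stationarity of
$\pi$ gives $\Ex e^{-Z}=1$. Also,
\[
  \Ex e^{-Z/2}=\frac{\pi(\sqrt w\cdot\omat P\sqrt w)}{\pi(w)}
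  \le\lambda+\frac{\pi(\sqrt w)^2}{\pi(w)} .
\]
If $G$ is reversible, exchanging $i$ and $j$ gives~\eqref{eq.rev}. Since
$\Ec_s(w)=\pi(w)\,\Ex\psi_s(Z)$, Inequality~\eqref{eq.support} proves
the lemma with $K=K_s$.\qed

\subsection{Lemma~\ref{lem.upper}}

The idea is to apply~\eqref{eq.diss} once, to a weighted sum of the
densities over all times. Put
\[
  p=\frac1{1+s},\qquad
  \theta=\exp\Bigl(-\frac{|s|De^{-|s|D}}{k}\Bigr),\qquad
  \delta=D-\frac{k\theta^{-k}(1-\theta)}{|s|}.
\]
Then $\delta>0$, because $k(1-\theta)\le|s|De^{-|s|D}$ and
$\theta^{-k}<e^{|s|D}$.

Take an infinite admissible sequence, a non-zero $f_0\ge0$, and an
integer $t_*\ge0$. Let $\sigma_t$ be the indicator vector of the agents
active in $\omat B_t$. Define
\[
  \omega_t=\theta^{|t-t_*|},\qquad
  g=\sum_{t\ge0}\omega_t\sigma_tf_t,\qquad w=g^p .
\]

\textbf{Claim 1:} The vector $g$ is positive,
$\sum_t\omega_tf_t\le k\theta^{1-k}g$, and
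\begin{equation}
\label{eq.key}
  \delta\,\pi(w)\le K\,\pi(\sqrt w)^2
  -\frac{\theta^{t_*}}{s}\,\pi(f_0\,g^{p-1}).
\end{equation}

\textbf{Proof:} If $i$ is inactive at step $t$, then
$f_{t+1}(i)\ge f_t(i)$. Let $t'$ be the first step from $t$ on at which
$i$ is active. Then $t'\le t+k-1$, so
$\omega_tf_t(i)\le\theta^{1-k}\omega_{t'}f_{t'}(i)$. Each $t'$ arises
from at most $k$ values of $t$. This proves the comparison of the two
sums. Positivity follows from it and~\eqref{eq.minor}.

Let $u=g^{p-1}=w^{-s}$ and $z_{ij}=\log(w_i/w_j)$, so that
$u_j-u_i=u_i(e^{sz_{ij}}-1)$. Consider
\[
  \Delta=\sum_t\omega_t\,\pi\bigl((f_{t+1}-f_t)u\bigr)
  =\sum_t\omega_t\sum_{i,j}\pi_i\sigma_t(i)f_t(i)P_{ij}\,
  \alpha^t_{i,j}\,u_i(e^{sz_{ij}}-1),
\]
where $\alpha^t_{i,j}$ are the factors of $\omat B_t$. Every factor
$\alpha\in[a,b]$ satisfies $\alpha(e^{sz}-1)/s\ge\psi_s(z)$. Summing
over $t$ and using $gu=w$ gives
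\[
  \Delta/s\ge\Ec_s(w)\ge D\,\pi(w)-K\,\pi(\sqrt w)^2 .
\]
On the other hand, summation by parts gives
\[
  \Delta+\theta^{t_*}\pi(f_0u)
  =\sum_{t\ge1}(\omega_{t-1}-\omega_t)\,\pi(f_tu).
\]
Since $|\omega_{t-1}-\omega_t|\le(\theta^{-1}-1)\omega_t$, the right
side has absolute value at most $k\theta^{-k}(1-\theta)\pi(w)$.
Together, these estimates prove~\eqref{eq.key}.

\paragraph{Part (1).} Here $s<0$ and $p>1$.

\textbf{Claim 2:} For every real vector $f_0$ and every $t$,
\begin{equation}
\label{eq.LY}
  \norm{f_t}_p\le C_1\bigl(\theta^t\norm{f_0}_p+\norm{f_0}_1\bigr).
\end{equation}

\textbf{Proof:} By positivity of the evolution, it suffices to treat a
non-zero $f_0\ge0$. Use Claim~1 with $t_*=t$. For any $\eta>0$,
\[
  \pi(\sqrt w)^2=\norm g_{p/2}^p\le\eta\norm g_p^p+C_\eta\norm g_1^p .
\]
This follows from Jensen's inequality if $p\le2$, and from interpolation
and Young's inequality if $p>2$. Choose $\eta$ with $K\eta\le\delta/2$.
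By~\eqref{eq.key} and H\"older's inequality,
\[
  \norm g_p^p\le C\norm g_1^p+C\theta^t\norm{f_0}_p\norm g_p^{p-1}.
\]
Divide by $\norm g_p^{p-1}$, and use $\norm g_1\le\norm g_p$. The claim
follows because $\norm g_1\le C\norm{f_0}_1$ and $f_t\le Cg$.

\textbf{Claim 3:} There is a constant $\rho<1$ such that
$\norm{f_t}_p\le C\rho^t\norm{f_0}_p$ whenever $\pi(f_0)=0$.

\textbf{Proof:} The adjoint of $\omat P^m-\omat\Pi$ has norm at most
$\lambda^m$ on $L^2(\pi)$, and at most $2$ on $L^1(\pi)$ and
$L^\infty(\pi)$. By the Riesz--Thorin theorem, its norm on $L^p(\pi)$ is
at most $2\lambda^{cm}$. Fix $m$ with $2\lambda^{cm}\le1/(8C_1)$ and
$C_1\theta^{mk}\le1/4$.

By~\eqref{eq.minor}, the product of the first $mk$ matrices is
$\beta^m\omat P^m+(1-\beta^m)\omat U$ with $\omat U$ stochastic. This
and~\eqref{eq.LY} give
\[
  \norm{f_{mk}}_1\le(1-\beta^m)\norm{f_0}_1
  +\frac{\beta^m}{8C_1}\norm{f_0}_p,\qquad
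  \norm{f_{mk}}_p\le\frac14\norm{f_0}_p+C_1\norm{f_0}_1 .
\]
Hence, $mk$ steps multiply the norm
$\norm f_1+\frac{\beta^m}{2C_1}\norm f_p$ by at most $1-\beta^m/2$.
This norm is comparable to $\norm f_p$. Iterate, and use~\eqref{eq.LY}
for the last incomplete block. This proves the claim.

Now apply~\eqref{eq.dual} with $r=t$ and three choices of $f_0$. Write
$1_i$ for the indicator vector of agent $i$, and note that
$\norm{1_i/\pi_i}_p\le n^{|s|}$.

First, take $f_0=1_i/\pi_i-1_j/\pi_j$. At time
$t_0=\lceil(ke^{|s|D}/D)\log n\rceil$, Claim~2 gives
$\norm{f_{t_0}}_p\le C$. For $t\ge t_0$, Claim~3 then gives
$|\ovec x^t_i-\ovec x^t_j|\le\norm{f_t}_1\le C\rho^{t-t_0}$. This bounds
$T_\eps(G)$.

Second, take $f_0=\ovec x^t-\pi(\ovec x^t)$. Claim~3 gives
$\Var(\ovec x^t)=\pi(f_t\ovec x^0)\le C\rho^t$. This bounds
$\tau_\eps(G)$.

Third, take $f_0=1_i/\pi_i$. Then $\ovec x^t_i$ is the average of
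$\ovec x^0$ with weights $\pi_jf_t(j)$. By H\"older's inequality, the
weight of $S$ is at most $\norm{f_t}_p\,\pi(S)^{|s|}$. Let $t\to\infty$
and use Claim~2.

\paragraph{Part (2).} Here $s>0$ and $p<1$.

\textbf{Claim 4:} There are $\ell=cn^{-s}$ and $L=\lceil C\log n\rceil$
with the following property. If $f_0=1_i/\pi_i$, then some $r\le L$
satisfies $\pi(\min(f_r,\ell))\ge c\ell/L$.

\textbf{Proof:} Use Claim~1 with $t_*=0$. Since $\pi(f_t)=1$ and
$f_t\le n$, it follows that $\pi(g)\ge c$ and $g\le Cn$. Hence,
$\pi(w)\ge cn^{p-1}$. Inequality~\eqref{eq.key} gives
$\pi(\sqrt w)^2\ge c\,\pi(w)$. By the Paley--Zygmund inequality,
$w\ge c\,\pi(w)$ on a set of power at least $c$. Since $(p-1)/p=-s$, the
constant in $\ell$ can be chosen so that $g\ge\ell$ on this set.
Therefore,
\[
  \sum_{r\ge0}\pi\bigl(\min(\theta^rf_r,\ell)\bigr)
  \ge\pi\bigl(\min(g,\ell)\bigr)\ge c\ell .
\]
The terms with $r>L$ sum to at most $\theta^L/(1-\theta)$, which is at
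most half of the right side for a suitable $L$. This proves the claim.

Let $m$ be an integer to be chosen, and suppose that
$\Var(\ovec x^t)>\eps$ for $t_0\le t\le t_1:=t_0+mk+L$. On this
interval, the vectors $\ovec y^t=\max_j\ovec x^{t_0}_j-\ovec x^t$ lie in
$[0,1]^N$ and evolve by the same matrices as $\ovec x^t$. They satisfy
$\pi(\ovec y^t)\ge\Var(\ovec y^t)>\eps$.

For any agent $i$, apply Claim~4 to the sequence reversed from $t_1$,
and put $\hat f=\min(f_r,\ell)$. By~\eqref{eq.dual}
and~\eqref{eq.minor},
\[
  \ovec y^{t_1}_i=\pi(f_r\,\ovec y^{t_1-r})
  \ge\beta^m\pi\bigl(\hat f\cdot\omat P^m\ovec y^{t_1-r-mk}\bigr)
  \ge\beta^m\ell\Bigl(\frac{c\eps}{L}-\lambda^m\Bigr).
\]
Take the least $m$ with $\lambda^m\le c\eps/(2L)$. Then the largest
opinion falls by at least $cn^{-s}(\log n)^{-C}$ during these
$O(\log n)$ steps. It never increases, and it can fall by at most $1$ in
total. This bounds $\tau_\eps(G)$.\qed

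\subsection{Lemma~\ref{lem.lower}}

For the relevant $s$ (with $s=0$ in Part (1)), choose $Z\in\Zc(\lambda)$
with $\Ex\psi_s(Z)$ close to $D(s)$. At an arbitrarily small cost in
$\Ex\psi_s(Z)$, it can be assumed that $Z$ takes values in $h\mathbb Z$
for some $h>0$, that $\Ex e^{-Z/2}<\lambda$, and that:
\begin{itemize}
\item in the general class, $\Ex e^{-Z}<1$;
\item in the reversible class, $\Pr(Z=0)>0$.
\end{itemize}
In the general class, round $Z$ strictly upwards to a fine lattice. In
the reversible class, the law of $Z$ is determined by that of $|Z|$, and
$\Ex e^{-Z/2}=\Ex\sech(|Z|/2)$. Round $|Z|$ strictly upwards, and then
mix in a small atom at $0$.

\paragraph{The graph.}
Fix a large $M\in h\mathbb Z$ with $|Z|\le M$. Let $Y\in h\mathbb Z$ be
largest with $\frac12(1-e^{-h})e^{-Y}\ge1/n$, so that $Y=\log n+O(1)$. A
\emph{layer} is a pair $(\pm,y)$ consisting of a \emph{camp} and a
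\emph{height} $y\in\{0,h,\dots,Y\}$. Give the layers the probability
distribution $\pi(\pm,y)\propto e^{-y}$. Each layer has mass at least
$1/n$.

Define a substochastic matrix $\omat Q$ within each camp. From height
$y$, move to $y-Z$. If $y-Z<0$, discard the move. If $y-Z>Y$, move to
$y-M$ instead, and let $r_y$ be the probability of this event. In the
reversible class, also move from $y-M$ to $y$ with probability
$e^{-M}r_y$, taken from the probability of staying at $y-M$. This is
possible when $e^{-M}\le\Pr(Z=0)$.

In the reversible class, $\omat Q$ is reversible for $\pi$
by~\eqref{eq.rev}, so $\pi\omat Q\le\pi$. In the general class,
$\pi\omat Q\le(\Ex e^{-Z}+e^{-M})\pi\le\pi$ for large $M$. In both
cases, the matrix with entries $(\pi_\xi/\pi_{\xi'})^{1/2}Q_{\xi\xi'}$
has row and column sums at most $\Ex e^{-Z/2}+2e^{-M/2}\le\lambda$, for
large $M$. By Schur's test, $\norm{\omat Q}_{2\to2}\le\lambda$.

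Let $u=\ovec1-\omat Q\ovec1$, a column vector supported on heights below
$M$, and let $v=\pi-\pi\omat Q$, a row vector. Both are non-negative,
and $v\ovec1=\pi(u)>0$. Then
\[
  \omat P=\omat Q+\frac{uv}{\pi(u)}
\]
is stochastic with stationary distribution $\pi$. It is reversible if
$\omat Q$ is, since then $v_\xi=\pi_\xi u_\xi$. It differs from
$\omat Q$ by a matrix of rank one, so its second singular value is at
most $\lambda$. In particular, it is irreducible.

Split each layer $\xi$ into $\lfloor n\pi_\xi\rfloor$ agents, and divide
every transition into $\xi$ equally among them. This preserves
reversibility and the second singular value. Setting $I_{j,i}=P_{ij}$
gives a graph in $\Cc(n,\lambda)$ with all powers in $[1/n,2/n]$.

\paragraph{The bias.}
Let $\alpha_{i,j}=b$ if $j$ is in the camp of $i$ and strictly higher,
and let $\alpha_{i,j}=a$ otherwise. Every agent has a neighbor with
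factor $a<1$, so these constants are bias factors in the sense
of~\cite{paz}. Activate all agents together once every $k$ steps, and
call this a \emph{round}. Let $\omat B$ be the matrix of one round.

Call the heights $y<M$ the \emph{bottom}, the heights $y>Y-2M$ the
\emph{top}, and the rest the \emph{interior}. The top contains $O(1)$
agents. From outside the bottom, the chain $\omat B$ stays in its camp
and changes height by at most $M$. In the interior, every function
$\phi$ of the height satisfies
\begin{equation}
\label{eq.gen}
  (\omat B\phi-\phi)(y)=\Ex\bigl[\alpha(Z)(\phi(y-Z)-\phi(y))\bigr].
\end{equation}
In Parts (1) and (2), let $\ovec x^0$ be the indicator of camp $+$.
After $t$ rounds, the opinion of $i$ is the probability that the chain
started at $i$ is in camp $+$ at time $t$.

\paragraph{Part (1).}
Let $D'=\Ex\psi_0(Z)\ge D(0)>0$, and fix a small $\eta>0$. In the
interior, the height is a random walk with bounded steps of mean $-D'$.
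Start it at height $(1-\eta)Y+O(1)$. By Kolmogorov's maximal inequality,
it stays in the interior for $\lfloor(1-2\eta)Y/D'\rfloor$ rounds with
probability $1-o(1)$. During that time, the two camps contain opinions
$1-o(1)$ and $o(1)$. Let $\eta\to0$ and $D'\to D(0)$.

\paragraph{Part (2).}
Since $s<s^*$, it can be assumed that $\Ex\psi_s(Z)<0$. For
$\phi(y)=e^{-sy}$, Equation~\eqref{eq.gen} gives
$\omat B\phi=(1+s\Ex\psi_s(Z))\phi\le\phi$ in the interior. At the top,
$\omat B\phi\le Cn^{-s}$. By optional stopping, the chain started at a
height $y\ge M$ reaches the bottom within $t$ rounds with probability at
most
\[
  e^{sM}\bigl(e^{-sy}+Ctn^{-s}\bigr).
\]
Taking $y=Y$ gives $T_\eps(n)\ge cn^s$.

Next, fix a height $y_0$ with $e^{s(M-y_0)}\le1/8$. For $cn^s$ rounds,
the agents of layer $(+,y_0)$ have opinions at least $3/4$, and those of
layer $(-,y_0)$ have opinions at most $1/4$. Both layers have power
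bounded away from $0$. Hence, the variance is bounded away from $0$
during these rounds.

\paragraph{Part (3).}
Let $\nu$ be the stationary distribution of $\omat B$. The run started
at $1_i$ has consensus value $\nu_i$.

First, $\nu(y\ge M)\ge c$. This is clear unless
$\nu(\text{bottom})\ge1/2$. By symmetry, $\nu$ is uniform within each
layer, and the bottom layers have power at least $c$. Thus, the
restriction of $\nu$ to the bottom has bounded density with respect to
$\pi$. Since $\nu=\nu\omat B^m\ge a^m\nu\omat P^m$,
\[
  \nu(y\ge M)\ge a^m\bigl(\tfrac12\pi(y\ge M)-C\lambda^m\bigr)\ge c
\]
for a suitable constant $m$.

Again assume $\Ex\psi_s(Z)<0$, and let $\phi(y)=\int_M^ye^{-su}\,du$. In
the interior, $\phi\ge0$, and \eqref{eq.gen} gives
$\omat B\phi-\phi=-e^{-sy}\Ex\psi_s(Z)\ge c$ because $s\le0$. Therefore,
$\omat B\phi^+-\phi^+$ is at least $c$ in the interior, at least $0$ at
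the bottom, and at least $-Me^{-sY}\ge-Cn^{-s}$ at the top. Its mean
under $\nu$ is zero, so
$\nu(\text{interior})\le Cn^{-s}\nu(\text{top})$. It follows that
$\nu(\text{top})\ge cn^s$. One of the $O(1)$ agents at the top has
$\nu_i\ge cn^s$.\qed

\subsection{Theorem~\ref{thm.main}}

Lemma~\ref{lem.D} gives the sign of $s^*$ and shows that $D(s)>0$ for
$s>s^*$. By Lemma~\ref{lem.diss}, Lemma~\ref{lem.upper} applies with
$D=D(s)$ for every non-zero $s>s^*$.

If $\kappa<\kappa_c$, use Lemma~\ref{lem.upper}(1) with $s\in(s^*,0)$.
It gives $\tau_\eps(n)=O(1)$. Letting $s\uparrow0$ gives the upper bound
on $T_\eps(n)$, by left-continuity of $D$. For nearly equal powers it
gives $J(n)\le C(2/n)^{|s|}$; now let $s\downarrow s^*$. The matching
lower bounds are Lemma~\ref{lem.lower}(1) and (3).

If $\kappa>\kappa_c$, the upper bounds are~\eqref{eq.poly} and
Lemma~\ref{lem.upper}(2) with $s\downarrow s^*$. The lower bounds are
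Lemma~\ref{lem.lower}(2) and Lemma~\ref{lem.lower}(3) with $s=0$.\qed

\subsection{Theorem~\ref{thm.explicit}}

Put $v_0=\frac12\log R$, so that $\lambda=\sech v_0$. Write
$\Psi_s(v)=D_{e^{2v}}(s)$, with $\Psi_s(0)=0$. If $Z$
satisfies~\eqref{eq.rev} and $V=|Z|/2$, then
\[
  \Ex e^{-Z/2}=\Ex\sech V,\qquad\Ex\psi_s(Z)=\Ex\Psi_s(V).
\]

\textbf{Claim:} Let $s=\log_R\kappa-1$. If
$\sinh(sv_0)/s\le2\tanh v_0$, then $D(s)=0$, and hence $s^*=s$.

\textbf{Proof:} For this $s$, Equation~\eqref{eq.Dr} reads
\[
  \Psi_s(v)=2\sqrt{ab}\;
  \frac{\sinh((1+s)(v-v_0))\,\sinh(sv)}{s\cosh v}.
\]
Consider
\[
  W(v)=\frac{\sinh((1+s)(v-v_0))\,\sinh(sv)}{(1+s)\sinh(sv_0)}
  -\frac{\cosh v-\cosh v_0}{\sinh v_0}.
\]
Then $W(v_0)=W'(v_0)=0$. The product formula for $\sinh$ gives
\[
  W''(v)-W(v)=\frac{2s}{\sinh(sv_0)}
  \cosh\bigl((1+2s)v-(1+s)v_0\bigr)-\coth v_0,
\]
which is non-negative by hypothesis. Thus,
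$W(v)=\int_{v_0}^v\sinh(v-u)(W''-W)(u)\,du\ge0$. Equivalently, for a
certain constant $K>0$,
\begin{equation}
\label{eq.line}
  \Psi_s(v)\ge K(\lambda-\sech v)\qquad\text{for all }v\ge0 .
\end{equation}
Taking expectations gives $D(s)\ge0$. Also $D(s)\le D_R(s)=0$, which
proves the claim.

\paragraph{Part (1).}
Since $\kappa_c$ does not depend on $a$ and $b$, take $\kappa=R$, so
that $s=0$. Then $\kappa_c=R$ iff $D(0)=0$. The hypothesis of the claim
becomes $v_0\le2\tanh v_0$, that is, $R\le R_0$.

Conversely, suppose that $D(0)=0$. By~\eqref{eq.support},
Inequality~\eqref{eq.line} holds with some $K$. It is an equality at
$v_0$, so the derivatives of its two sides agree there. This determines
$K$, and the inequality says that $W\ge0$. Hence,
$W''(v_0)=2/v_0-\coth v_0\ge0$, which gives $R\le R_0$.

\paragraph{Part (2).}
It suffices to show that $\Psi_0(v)$, as a function of $\sech v$, has a
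supporting line of non-positive slope at $v_0$. Indeed, taking
expectations then gives $D(0)=\Psi_0(v_0)=D_R(0)$. The function $\Psi_0$
is linear in $(a,b)$, and $(a,b)$ is a non-negative combination of
$(1,R)$ and $(1,1)$. For $(1,R)$, the line is~\eqref{eq.line}.

For $(1,1)$, the function is $2v\tanh v$. Its derivative with respect to
$\sech v$ is $-2(\cosh v+v/\sinh v)$. The expression in parentheses
increases with $v$, since its derivative is
$\cosh v\,(\sinh v\cosh v-v)/\sinh^2v>0$. Thus, $2v\tanh v$ is a convex
decreasing function of $\sech v$, and the line exists.

\paragraph{Part (3).}
Let $v_1>0$ satisfy $\cosh v_1=2$, so that $e^{2v_1}=7+4\sqrt3>13$. Both
$v_0$ and $\frac12\log\kappa$ lie in $(0,v_1]$. For $s=\log_R\kappa-1$,
this gives $|s|v_0\le v_1$. Therefore,
\[
  \frac{\sinh(sv_0)}{sv_0}\le\frac{\sinh v_1}{v_1}
  =\frac{2\tanh v_1}{v_1}\le\frac{2\tanh v_0}{v_0},
\]
and the claim applies.\qed

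\subsection{Theorem~\ref{thm.regular}}

In this proof, $R=d-1$. A ball of radius $r$ has at most $3R^r$ agents.

\paragraph{Parts (1) and (2).}
Fix an agent $o$ and a radius $r$. Each agent $i\ne o$ in the ball of
radius $r$ around $o$ gives the factor $b$ to one neighbor closer to
$o$. All other factors are $a$. As before, all agents update together
once every $k$ steps, with matrix $\omat B$.

For $\gamma>0$, let $\phi=e^{\gamma\dist(o,\cdot)}$. Then
$\omat B\phi(o)\le e^\gamma$. Elsewhere in the ball,
\[
  \omat B\phi\le(1+\Lambda)\phi,\qquad
  \Lambda=\frac{(1-e^{-\gamma})(aRe^\gamma-b)}{d}.
\]
Suppose that $\Lambda\ge0$, and stop the chain when it leaves the ball.
Started at $o$, it leaves within $t$ rounds with probability at most
\begin{equation}
\label{eq.exit}
  (1+te^\gamma)\,e^{\Lambda t-\gamma r}.
\end{equation}

Let $\kappa>R$. Take $\gamma=\log(\kappa/R)$, so that $\Lambda=0$, and
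$r=\lfloor\frac12\log_R(N/4)\rfloor$. There are two disjoint balls of
radius $r$. Use the above bias in both, and let $\ovec x^0$ be the
indicator of one of them. By~\eqref{eq.exit}, the opinions of the two
centers differ by more than $\eps$ for $ce^{\gamma r}=N^{\Omega(1)}$
rounds.

For the sway, let a single ball cover the graph. The distance to $o$ has
drift at most $-(b-aR)/d$ away from $o$, and at most $1$ at $o$. The
drift has mean zero under the stationary distribution $\nu$ of
$\omat B$, so $\nu_o\ge c$. Since $\omat B$ is irreducible with positive
diagonal, the run started at $1_o$ converges to $\nu_o$.

Let $\kappa<R$. For a small $\eta>0$, take
\[
  r=\lfloor(1-\eta)\log_RN\rfloor,\qquad
  t=\Bigl\lfloor\frac{(1-2\eta)d}{aR-b}\log_RN\Bigr\rfloor ,
\]
and let $\ovec x^0$ be the indicator of the ball. Since
$\Lambda=\gamma(aR-b)/d+O(\gamma^2)$, a small fixed $\gamma$
makes~\eqref{eq.exit} tend to $0$. So $o$ has opinion $1-o(1)$ after $t$
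rounds.

Outside the ball, $\omat B$ agrees with the doubly stochastic matrix
$(1-a)\omat I+a\omat P$. From a uniform start, the chain therefore
visits the ball within $t$ rounds with probability at most
$3(t+1)N^{-\eta}$. Hence, some agent has opinion $o(1)$ after $t$
rounds. Letting $\eta\to0$ proves~\eqref{eq.regular}.

\paragraph{Part (3).}
For Ramanujan graphs with $d\le47$, note that $R\le46<R_0$. The
statement follows from Theorem~\ref{thm.explicit}(1) and (2),
Theorem~\ref{thm.main}(1), and Lemma~\ref{lem.upper}(1).

For random $d$-regular graphs, two known facts are used. For each
$\eta>0$ there is $\zeta>0$ such that, with probability tending to $1$:
\begin{itemize}
\item $\lambda(G_N)\le2\sqrt{d-1}/d+\eta$~\cite{friedman};
\item every set $S$ with $|S|\le\zeta N$ has at least
  $(d-2-\eta)|S|$ edges to its complement~\cite[Section~4.6]{hlw}.
\end{itemize}
The second fact gives
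$\sum_{i,j\in S}\pi_iP_{ij}\le\frac{2+\eta}{d}\pi(S)$ for these sets.
Given $w>0$, apply it to the level sets $\{w>t\}$ and integrate over
$t$. A level set has power above $\zeta$ only if
$t\le\zeta^{-2}\pi(\sqrt w)^2$. Hence,
\begin{equation}
\label{eq.min}
  \sum_{i,j}\pi_iP_{ij}\min(w_i,w_j)
  \le\frac{2+\eta}{d}\,\pi(w)+\zeta^{-2}\pi(\sqrt w)^2 .
\end{equation}

Fix $s$ with $\log_R\kappa-1<s<0$, and put $F(r)=(1+r)D_r(s)$ for
$r\ge1$. Then $F(1)=0<F(R)$ and
\[
  F''(r)=(1+s)\bigl(ar^{s-1}+br^{-s-2}\bigr)>0 .
\]
The tangent at $R$ gives $F(r)\ge F'(R)(1+r)-K'$, where
$K'=dF'(R)-F(R)$. Here $K'>0$, because $F'(R)\ge F(R)/(R-1)$.
Symmetrizing the sum in~\eqref{eq.diss} and using~\eqref{eq.min},
\begin{align*}
  \Ec_s(w)&=\frac12\sum_{i,j}\pi_iP_{ij}\min(w_i,w_j)\,
  F\Bigl(\frac{\max(w_i,w_j)}{\min(w_i,w_j)}\Bigr)\\
  &\ge F'(R)\,\pi(w)-\frac{K'}2\sum_{i,j}\pi_iP_{ij}\min(w_i,w_j)\\
  &\ge\Bigl(D_R(s)-\frac{K'\eta}{2d}\Bigr)\pi(w)
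  -\frac{K'}{2\zeta^2}\,\pi(\sqrt w)^2 .
\end{align*}
For small $\eta$, Lemma~\ref{lem.upper}(1) applies with $n=N$. It gives
the bounds on the sway and on the polarization time. Letting $\eta\to0$
and then $s\uparrow0$, it also gives
$T_\eps(G_N)\le(k/D_R(0)+o(1))\log N$. Since $D_R(0)=(aR-b)(\log R)/d$,
this matches~\eqref{eq.regular}.\qed

\end{document}
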